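\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Efficient Error Estimation for PINNs without Lipschitz Constants: Lower and Upper Bounds and Their Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Physics-informed neural networks (PINNs) for ordinary differential equations admit lower and upper \emph{a posteriori} error bounds in terms of two one-sided Lipschitz constants. The lower bound, due to Huseynov, Ahmadova and Bashirov, is trivial when the initial condition is imposed exactly, and its repair for nonlinear systems was left open. We show that the same two constants suffice to enclose the error at every time in a band whose width is any prescribed fraction of the true maximal error. No Lipschitz constant or derivative of the vector field is needed. The certificates are computed in rounds, each of which evaluates the field along at most $2n+1$ curves in $\R^n$ and solves a linear equation. If $E$ is the maximal error and $U$ the classical upper bound, then $\log^*(U/E)+O(1)$ rounds suffice, where $\log^*$ is the iterated logarithm. For $n\ge2$, this is optimal among deterministic procedures up to the additive constant, even for smooth fields with access to all derivatives. We also give a certificate of optimal order for a single set of central differences, and a positive lower bound under the lower one-sided condition alone. Finally, we prove that the earlier band is the best possible if the field is evaluated only on the network trajectory.
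\end{abstract}

\end{frontmatter}

\section{Introduction}

An upper error bound allows a trained physics-informed neural network (PINN) \cite{RPK} to be accepted, and a lower bound allows it to be rejected. Both decisions can be made reliably only if the ratio of the two bounds, which we call the \emph{effectivity}, is under control. This paper determines what is needed to control it for nonlinear ordinary differential equations (ODEs) under one-sided growth conditions.

\textbf{Literature review.}
Upper bounds in terms of the residual and a one-sided Lipschitz constant are classical \cite[Section I.10]{HNW}. Residual-based upper bounds for PINNs appear in \cite{HU,LHP,MFDL}. The closest work is that of Huseynov, Ahmadova and Bashirov \cite{HAB}. Their main theorem bounds the error from below by the transported initial mismatch minus the accumulated residual norm. For linear systems they also obtain a lower bound from the signed residual.

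Other results require more of the equation. Under a Lipschitz condition, the error is equivalent to the integrated residual. Estimates of this kind go back to Spijker \cite{Sp}; see also the appendix of \cite{Ka}. Their constants deteriorate with the Lipschitz constant, for example under fast rotation. Chantada et al.\ \cite{Ch} expand the error of a scalar smooth equation in a series, with a rigorous remainder for Riccati equations. The nonlinear certificates of Anwer et al.\ \cite{An} and the local residual--error equivalence of Qiu, Dahmen and Chen \cite{QDC} rely on bounds for linearization remainders.

\textbf{Method and scope.}
Two one-sided conditions bound the strain of a vector field and leave its rotation free. Maps of small strain are close to rigid motions, as shown by John \cite{Jo}. Logarithmic moduli of continuity for related vector fields are due to Reimann \cite{Re}, and the dependence on dimension for near-isometries was studied by Kalton \cite{Kal}. We prove a finite-difference version of this rigidity, which recovers the rotation at a chosen scale from $2n$ values of the field. We then use it in a defect correction in the tradition of Zadunaisky \cite{Za}. The difficulty is that the rotation varies with the scale, and the relevant scale is the unknown error.

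\textbf{Initial conditions and informativeness.}
For hard-constrained PINNs the initial mismatch vanishes, and the nonlinear lower bound of \cite{HAB} carries no information. That paper leaves this case open and suggests adjoint-remainder bounds or trusted solution data as remedies. We show that values of the vector field near the network trajectory are enough. Our results treat soft and hard constraints alike.

\textbf{Organization and contributions.}
We prove the following.
\begin{itemize}
\item The lower one-sided condition alone gives a positive lower bound whenever the network does not solve the problem exactly (Theorem~\ref{thm:pos}).
\item With both conditions, one set of central differences gives bounds of explicit effectivity (Theorem~\ref{thm:one}).
\item Our main result gives pointwise bounds of width at most $\eta E$ after $\log^*(U/E)+O(1+\log(1/\eta))$ rounds (Theorem~\ref{thm:main}). Here $E$ is the maximal error and $U$ is an initial upper bound.
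\item Evaluations off the trajectory are necessary (Theorem~\ref{thm:zero}), the effectivity in Theorem~\ref{thm:one} has the right order (Theorem~\ref{thm:sharp}), and the term $\log^*(U/E)$ is optimal (Theorem~\ref{thm:star}).
\end{itemize}
Section~\ref{s2} fixes the setting. Section~\ref{s3} derives the certificates and Section~\ref{s4} proves their optimality. Section~\ref{s5} contains examples, and Section~\ref{s6} discusses limitations.

\textbf{Notation.}
We write $\T=[0,T]$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the maximum over $\T$. The standard basis of $\R^n$ is $b_1,\dots,b_n$, and $B(y,h)$ is a closed ball. We put $\sym G=(G+G^\top)/2$, $a_+=\max\{a,0\}$ and $\Psi_\alpha(t)=\int_0^t\ee^{\alpha s}\,ds$. The number $\log^*q$ counts the natural logarithms needed to bring $q$ to a value at most $1$. For example, $\log^*q\le4$ for $q\le10^{10^6}$.

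\section{Problem Description}\label{s2}

Let $f:\T\times\R^n\to\R^n$ be continuous, and let $x\in C^1(\T;\R^n)$ solve
\[
\dot x=f(t,x),\qquad x(0)=x_0.
\]
For a network trajectory $\hat x\in C^1(\T;\R^n)$, define
\[
R=\dot{\hat x}-f(t,\hat x),\qquad e=x-\hat x,\qquad E=\|e\|_\infty .
\]
We exclude the case where $e(0)=0$ and $R\equiv0$, so that $E>0$. The certified domain $D$ is assumed to contain $B(\hat x(t),\varrho)$ for all $t$, for some $\varrho\in(0,\infty]$. The one-sided conditions are
\begin{align}
(f(t,u)-f(t,v))\cdot(u-v)&\ge\ell\|u-v\|^2,\tag{L}\\
(f(t,u)-f(t,v))\cdot(u-v)&\le\mu\|u-v\|^2,\tag{U}
\end{align}
for $u,v\in D$ and $t\in\T$. If $x$ stays in $D$, then \cite[Theorems 1 and 3]{HAB}, with the best residual majorant, give $\underline E_0(t)\le\|e(t)\|\le\overline E_0(t)$, where
\begin{equation}\label{eq:old}
\begin{aligned}
\underline E_0(t)&=\ee^{\ell t}\|e(0)\|-\int_0^t\ee^{\ell(t-s)}\|R(s)\|\,ds,\\
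\overline E_0(t)&=\ee^{\mu t}\|e(0)\|+\int_0^t\ee^{\mu(t-s)}\|R(s)\|\,ds.
\end{aligned}
\end{equation}

To accommodate stiff linear terms, we use a slightly more flexible hypothesis. It asks for numbers $\kappa>0$, $a\in\R$ and a continuous symmetric matrix function $S(t)\le aI$ such that
\begin{equation}
\bigl|\bigl(f(t,u)-f(t,v)-S(t)(u-v)\bigr)\cdot(u-v)\bigr|\le\kappa\|u-v\|^2\tag{H}
\end{equation}
for $u,v\in D$ and $t\in\T$. Conditions (L) and (U) with $\ell<\mu$ are exactly the case
\[
S=aI,\qquad a=\tfrac12(\mu+\ell),\qquad\kappa=\tfrac12(\mu-\ell).
\]
Conversely, (H) implies (L) for some $\ell$, and (U) with $\mu=a+\kappa$. Under (H), $\mu$ always denotes this value.

We use the classical energy estimate: if $\dot w\cdot w\le\alpha\|w\|^2+\delta(t)\|w\|$ with continuous $\delta\ge0$, then
\begin{equation}\label{eq:energy}
\|w(t)\|\le\ee^{\alpha t}\|w(0)\|+\int_0^t\ee^{\alpha(t-s)}\delta(s)\,ds.
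\end{equation}
In particular, suppose that (U) holds and that $y\in C^1(\T;D)$ satisfies $\|\dot y-f(t,y)\|\le\delta(t)$. Then, as long as $x$ stays in $D$,
\begin{equation}\label{eq:stab}
\|x(t)-y(t)\|\le\rho(t):=\ee^{\mu t}\|x_0-y(0)\|+\int_0^t\ee^{\mu(t-s)}\delta(s)\,ds.
\end{equation}

\begin{remark}[Containment]\label{rem:cont}
If $\|y-\hat x\|+\rho<\varrho$ on $\T$, then $x$ stays in $D$. Indeed, $\|e(0)\|<\varrho$, and \eqref{eq:stab} excludes a first time at which $\|e\|=\varrho$.
\end{remark}

A \emph{query} is a continuous curve $y:\T\to D$, and its answer is the function $t\mapsto f(t,y(t))$. The residual is obtained from the query $\hat x$. A \emph{round} is a finite set of queries, which may depend on the answers from earlier rounds.

\medskip
\noindent\textbf{Main Problem.}
Using only the one-sided constants and as few rounds as possible, find lower and upper error bounds whose effectivity is bounded independently of the network and the field.

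\section{A Posteriori Error Estimation: Bounds with Guaranteed Effectivity}\label{s3}

We begin with (L) alone. We then prove the rigidity estimate and use it first at a fixed scale and afterwards at adaptively chosen scales.

\subsection{Nontrivial lower information from one condition}

\begin{theorem}[Positive lower bound]\label{thm:pos}
Assume \textup{(L)}. For finite $h\in(0,\varrho]$, put $r=h/(2\sqrt n)$ and
\begin{align*}
M_h(t)&=\max_{w\in\{\pm hb_j\}}\|f(t,\hat x(t)+w)-f(t,\hat x(t))-\ell w\|,\\
c(t)&=\ee^{\ell t}e(0)-\int_0^t\ee^{\ell(t-s)}R(s)\,ds.
\end{align*}
Then, for every $t\in\T$,
\[
\max_{s\le t}\|e(s)\|\ge\min\Bigl\{r,\ \|c(t)\|-(2\sqrt n+1)\int_0^t\ee^{\ell(t-s)}M_h(s)\,ds\Bigr\}.
\]
The function $c$ is not identically zero. Whenever $c(t)\ne0$, the bound is positive for all sufficiently small $h$.
\end{theorem}

\begin{proof}
We quantify the local boundedness of monotone maps \cite{Ro}. Fix a time and let $g(z)=f(t,\hat x+z)-f(t,\hat x)-\ell z$. Given $\|z\|\le r$, choose $w\in\{\pm hb_j\}$ with $g(z)\cdot w\ge h\|g(z)\|/\sqrt n=2r\|g(z)\|$. By (L),
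\[
r\|g(z)\|\le g(z)\cdot(w-z)\le g(w)\cdot(w-z)\le(h+r)M_h .
\]
Hence $\|g(z)\|\le(2\sqrt n+1)M_h$. If $\|e\|$ exceeds $r$ on $[0,t]$, there is nothing to prove. Otherwise the bound follows from variation of constants in $\dot e=\ell e-R+g(e)$.

Finally, $c\equiv0$ would force $e(0)=0$ and $R\equiv0$. Since $f$ is continuous, $M_h\to0$ uniformly as $h\to0$.
\end{proof}

\subsection{Recovering the rotation from central differences}

For $0<r\le h$, define
\[
\gamma=(6\sqrt n+7)\kappa,\qquad\gamma_h(r)=\gamma+6\kappa\log(h/r),\qquad\sigma_h(r)=r\gamma_h(r),
\]
and put $\sigma_h(0)=0$. The function $\sigma_h$ is continuous and increasing on $[0,h]$, because $\gamma>6\kappa$.

\begin{lemma}[Finite-difference rigidity]\label{lem:rigid}
Let $g:B(0,h)\to\R^n$ satisfy $g(0)=0$ and $|(g(u)-g(v))\cdot(u-v)|\le\kappa\|u-v\|^2$. Let $G$ have columns $(g(hb_j)-g(-hb_j))/(2h)$, and put $W=(G-G^\top)/2$. Then
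\[
\|g(z)-Wz\|\le\sigma_h(\|z\|)\qquad\text{for }\|z\|\le h.
\]
\end{lemma}

\begin{proof}
Write $q(u,v)=(g(u)-g(v))\cdot(u-v)$ and
\begin{align*}
C(z,w)&=g(z)\cdot w+\tfrac12(g(w)-g(-w))\cdot z,\\
d(w)&=\tfrac12\bigl(q(w,0)-q(-w,0)\bigr).
\end{align*}
Expanding gives $C(z,w)-d(w)=\frac12(q(z,-w)-q(z,w))$. Therefore
\begin{equation}\label{eq:polar}
|C(z,w)-d(w)|\le\kappa(\|z\|^2+\|w\|^2),\qquad|d(w)|\le\kappa\|w\|^2.
\end{equation}

First let $\|z\|=h$. Since $C(z,hb_j)=h\,(g(z)+G^\top z)\cdot b_j$, we get
\[
\|g(z)+G^\top z\|\le3\sqrt n\,\kappa h.
\]
Taking the inner product with $z$ and using $|g(z)\cdot z|\le\kappa h^2$ yields $\|\sym G\|\le(3\sqrt n+1)\kappa$. As $-W=G^\top-\sym G$, it follows that
\begin{equation}\label{eq:sphere}
\|g(z)-Wz\|\le(6\sqrt n+1)\kappa h\qquad\text{for }\|z\|=h.
\end{equation}

Next let $0<\|z\|\le h$ and $s\in[1/\ee,1]$. By \eqref{eq:polar},
\[
|(g(sz)-sg(z))\cdot w|=|C(sz,w)-sC(z,w)|\le\kappa\bigl(2\|w\|^2+s(1+s)\|z\|^2\bigr).
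\]
Maximizing over $\|w\|=s\|z\|$ gives
\[
\Bigl\|\frac{g(sz)}{s\|z\|}-\frac{g(z)}{\|z\|}\Bigr\|\le(3+1/s)\kappa\le6\kappa.
\]
Along a ray, radius $r$ is reached from radius $h$ in at most $1+\log(h/r)$ such steps, and $Wz/\|z\|$ is constant. Adding these increments to \eqref{eq:sphere} divided by $h$ proves the claim.
\end{proof}

For $B(y,h)\subset D$, let $G(t,y,h)$ be the matrix with columns
\[
\frac{f(t,y+hb_j)-f(t,y-hb_j)}{2h},
\]
and set $A(t,y,h)=S(t)+\frac12(G-G^\top)$. Under (H), Lemma~\ref{lem:rigid} applies to $g(z)=f(t,y+z)-f(t,y)-S(t)z$. Subtracting $S(t)$ does not change the skew part of $G$. Thus, for $\|z\|\le h$,
\begin{equation}\label{eq:lin}
\|f(t,y+z)-f(t,y)-Az\|\le\sigma_h(\|z\|),\qquad Az\cdot z\le a\|z\|^2.
\end{equation}

\subsection{A certificate from one round}

Fix a finite $h\in(0,\varrho]$. The $2n$ queries $\hat x\pm hb_j$ determine $A_h(t)=A(t,\hat x(t),h)$. For a damping parameter $\lambda\ge0$, consider the linear problem
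\begin{equation}\label{eq:filter}
\dot z=(A_h(t)-\lambda I)z-R(t),\qquad z(0)=e(0),
\end{equation}
and put $Z=\|z\|_\infty$.

\begin{lemma}[Comparison in both directions]\label{lem:comp}
Assume \textup{(H)}.
\begin{itemize}
\item[(i)] If $E\le h$, then $Z\le E+\Psi_{a-\lambda}(T)\,(\lambda E+\sigma_h(E))$.
\item[(ii)] If $Z\le h$, then $E\le Z+\Psi_\mu(T)\,(\lambda Z+\sigma_h(Z))$, provided that $x$ stays in $D$ or that this bound is less than $\varrho$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\nu(t,w)=f(t,\hat x+w)-f(t,\hat x)-A_hw$. Then
\[
\frac d{dt}(e-z)=(A_h-\lambda I)(e-z)+\lambda e+\nu(t,e),
\]
so (i) follows from \eqref{eq:energy} and \eqref{eq:lin}. The curve $y=\hat x+z$ satisfies $y(0)=x_0$ and $\dot y-f(t,y)=-\lambda z-\nu(t,z)$. Hence (ii) follows from \eqref{eq:stab}, \eqref{eq:lin} and Remark~\ref{rem:cont}.
\end{proof}

For $0<r\le h/3$, let $Z(r)$ be the value of $Z$ for the damping $\lambda(r)$, and define $K(r)$, by
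\[
\lambda(r)=\gamma_h(r)+2a_+,\qquad K(r)=3+6\lambda(r)\Psi_\mu(T).
\]

\begin{theorem}[Two-sided certificate from one round]\label{thm:one}
Assume \textup{(H)} and let $0<r\le h/3$.
\begin{itemize}
\item[(a)] If $Z(r)\ge3r$, then $E\ge r$.
\item[(b)] If $Z(r)\le3r$, then $E\le K(r)r$, provided that $x$ stays in $D$ or that $K(r)r<\varrho$.
\item[(c)] If $Z(h/3)\le h$, which holds whenever $E<h/3$, then $Z(r_*)=3r_*$ for some $r_*\in(0,h/3]$. Under the proviso in \textup{(b)},
\[
r_*\le E\le K(r_*)\,r_*.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Write $\lambda=\lambda(r)$ and suppose $E<r$. We have
\[
\Psi_{a-\lambda}(T)\le\frac1{\gamma_h(r)+a_+},\qquad\lambda E+\sigma_h(E)\le2(\gamma_h(r)+a_+)r.
\]
Lemma~\ref{lem:comp}(i) gives $Z(r)\le E+2r<3r$, which proves (a). Part (b) follows from Lemma~\ref{lem:comp}(ii) and $\sigma_h(3r)\le3r\lambda$.

Integrating \eqref{eq:filter} gives
\[
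0<\max_t\Bigl\|e(0)-\int_0^tR\,ds\Bigr\|\le\bigl(1+T\|A_h\|_\infty+T\lambda(r)\bigr)Z(r).
\]
Since $r\lambda(r)\to0$ as $r\to0$, we have $Z(r)>3r$ for small $r$. The function $Z(r)$ is continuous, so (c) follows from the intermediate value theorem.
\end{proof}

\begin{remark}[Order of the effectivity]\label{rem:order}
Let $a=0$, $\kappa T\le1$ and $E\le h$. Inserting $\log(h/r_*)\le\log(h/E)+\log K(r_*)$ into the definition of $K$ and absorbing the last term gives
\[
K(r_*)\le C\bigl(1+\kappa T(\sqrt n+\log(h/E))\bigr)
\]
with an absolute constant $C$.
\end{remark}

\subsection{Pointwise bounds of prescribed relative width}

The logarithm in Remark~\ref{rem:order} comes from measuring the rotation at scale $h$ rather than at scale $E$. Repeating the measurement at the scale of the latest upper bound removes it. Put
\[
P=1+\gamma\Psi_\mu(T),\qquad\beta=(a+2\gamma)_+ .
\]

\begin{theorem}[Efficient lower and upper bounds]\label{thm:main}
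Assume \textup{(H)}, and let a number $U$ with $E\le U\le\varrho/3$ be given. The procedure described in the proof uses at most $2n+1$ queries and one linear initial value problem per round, and has the following properties.
\begin{itemize}
\item[(a)] After at most $\log^*(U/E)+6\log_2P+14$ rounds it returns $h\le U$ with
\[
\frac h{64P^4}\le E\le h.
\]
\item[(b)] For $\eta\in(0,1)$, after
\[
j_\eta=\bigl\lceil\log_2\bigl(128P^4\ee^{\beta T}/\eta\bigr)\bigr\rceil
\]
further rounds it returns functions $\underline E$ and $\overline E$ such that, for all $t\in\T$,
\[
\underline E_0(t)\le\underline E(t)\le\|e(t)\|\le\overline E(t)\le\overline E_0(t),\qquad\overline E(t)-\underline E(t)\le\eta E.
\]
\end{itemize}
In particular, $\max_t\underline E(t)\ge(1-\eta)E$.
\end{theorem}

\begin{proof}
\emph{Step 1: the procedure for (a).}
Start with $h=U$. In each round, solve \eqref{eq:filter} with $\lambda=0$. If $Z\le h$ and
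\[
h':=Z+\Psi_\mu(T)\sigma_h(Z)\le h/2,
\]
replace $h$ by $h'$ and repeat. Otherwise stop. Since $E\le\varrho$, the solution stays in $D$, and Lemma~\ref{lem:comp}(ii) shows that $E\le h$ throughout.

\emph{Step 2: one round takes a logarithm.}
The function $\phi(s)=Ps(1+\log(1/s))$, with $\phi(0)=0$, is increasing on $[0,1]$. Moreover,
\[
r+\Psi_\mu(T)\sigma_h(r)\le h\,\phi(r/h)\qquad\text{for }0\le r\le h.
\]
Suppose that $q:=h/E\ge64P^4$. The elementary inequality $(1+\log q)^2\le4\sqrt q$ gives $P^2(1+\log q)^2\le q/2$. By Lemma~\ref{lem:comp}(i) and $\Psi_a\le\Psi_\mu$,
\[
Z/h\le s:=P(1+\log q)/q,\qquad 1/q\le s\le1.
\]
Hence $Z\le h$, and $q':=h'/E$ satisfies
\begin{equation}\label{eq:rec}
q'\le q\,\phi(s)\le P^2(1+\log q)^2\le q/2.
\end{equation}
The procedure can therefore stop only when $h<64P^4E$.

\emph{Step 3: counting rounds.}
Put $\xi=\sqrt q/(3P)$, and define $\xi'$ from $q'$ in the same way. If $q\ge5400P^6$, then $\xi\ge9\ee P^2$, and \eqref{eq:rec} gives
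\[
\xi'\le\tfrac13\bigl(1+2\log(3P)+2\log\xi\bigr)\le\log\xi.
\]
So at most $\log^*(U/E)$ rounds start with $q\ge5400P^6$. Every round except the last at least halves $q$, and $q\ge1$. Thus there are at most $1+\log_2(5400P^6)\le14+6\log_2P$ other rounds. This proves (a).

\emph{Step 4: pointwise refinement.}
We use a linearly preconditioned Picard iteration. With $h$ from (a), let
\[
h_j(t)=h\min\{2,\,2^{-j}\ee^{\beta t}\}.
\]
We construct continuous curves $y_j$ with
\begin{equation}\label{eq:ind}
\|y_j(t)-\hat x(t)\|\le h,\qquad\|x(t)-y_j(t)\|\le h_j(t).
\end{equation}
The choice $y_0=\hat x$ works for $j=0$. Given $y_j$, we have $B(y_j,h_j)\subset B(\hat x,3h)\subset D$. Put $A_j(t)=A(t,y_j(t),h_j(t))$ and solve
\[
\dot v=f(t,y_j)+A_j(v-y_j),\qquad v(0)=x_0.
\]
By \eqref{eq:lin}, $\|\frac d{dt}(x-v)-A_j(x-v)\|\le\gamma h_j$. Since $\beta-a\ge2\gamma$, estimate \eqref{eq:energy} gives
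\[
\|x(t)-v(t)\|\le\gamma h2^{-j}\int_0^t\ee^{a(t-s)+\beta s}\,ds\le h2^{-j-1}\ee^{\beta t}.
\]
Let $y_{j+1}(t)$ be the projection of $v(t)$ onto $B(\hat x(t),h)$. This ball contains $x(t)$ and has diameter $2h$, so \eqref{eq:ind} holds for $j+1$.

For $j=j_\eta$, define
\[
\underline E=\max\{0,\ \underline E_0,\ \|y_j-\hat x\|-h_j\},\qquad\overline E=\min\{\overline E_0,\ \|y_j-\hat x\|+h_j\}.
\]
These are valid bounds by \eqref{eq:old} and \eqref{eq:ind}. Their difference is at most $2h_j\le128P^4E\,2^{-j}\ee^{\beta T}\le\eta E$.
\end{proof}

\begin{remark}[The starting bound]
By Remark~\ref{rem:cont}, one may take $U=\|\overline E_0\|_\infty$ whenever this number is at most $\varrho/3$. This always applies if $D=\R^n$. Otherwise, use Theorem~\ref{thm:one} with $h=\varrho$ and an $r$ satisfying $K(r)r\le\varrho/3$. It either proves $E\ge r$ or supplies $U=K(r)r$. In neither case is containment of the exact solution assumed.
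\end{remark}

\section{Optimality of the Certificates}\label{s4}

In this section $D=\R^n$. A \emph{procedure} is any deterministic rule that knows $x_0,\hat x,R,\ell,\mu$, makes queries in rounds, and may process the answers without restriction. A continuous field is \emph{admissible} if it satisfies (L) and (U) and gives $\hat x$ the residual $R$. If two admissible fields produce the same answers, then the ratio of their errors is a lower bound for the effectivity of any valid output.

\subsection{The signed residual alone gives no improvement}

\begin{theorem}[Optimality of the scalar band without further queries]\label{thm:zero}
Let $n\ge2$, and fix $x_0$, $\hat x$, a continuous $R$, constants $\ell\le\mu$ and $t\in\T$. Over all admissible fields,
\[
\inf\|e(t)\|=\max\{\underline E_0(t),0\},\qquad\sup\|e(t)\|=\overline E_0(t).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:old}, it suffices to approach these values. For $\alpha\in\{\ell,\mu\}$ and a smooth path $Q$ in $SO(n)$ with $Q(0)=I$, the field
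\[
f(s,u)=\dot{\hat x}(s)-R(s)+\bigl(\alpha I+\dot Q(s)Q(s)^\top\bigr)(u-\hat x(s))
\]
is admissible, and
\[
\|e(t)\|=\Bigl\|\ee^{\alpha t}e(0)-\int_0^t\ee^{\alpha(t-s)}Q(s)^\top R(s)\,ds\Bigr\|.
\]
Write $e(0)=\|e(0)\|p$ with $\|p\|=1$, and fix $\tau\in[0,t]$. We can make $Q^\top R$ arbitrarily close in $L^1$ to the function equal to $\|R\|p$ on $[0,\tau]$ and to $-\|R\|p$ on $(\tau,t]$. To do so, approximate $R$ by a step function, choose a suitable rotation on each step, and join these rotations on short intervals. This is possible because $SO(n)$ is connected and acts transitively on spheres.

Thus $\|e(t)\|$ approaches $|F_\alpha(\tau)|$, where
\[
F_\alpha(\tau)=\ee^{\alpha t}\|e(0)\|+\Bigl(\int_\tau^t-\int_0^\tau\Bigr)\ee^{\alpha(t-s)}\|R(s)\|\,ds.
\]
We have $F_\mu(0)=\overline E_0(t)$ and $F_\ell(t)=\underline E_0(t)$. If the latter is negative, then $F_\ell$ has a zero, since $F_\ell(0)\ge0$.
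\end{proof}

\subsection{The effectivity of one round}

For the rest of this section, take
\[
x_0=0,\quad\hat x\equiv0,\quad R\equiv-\varepsilon p,\quad\ell=-\kappa,\quad\mu=\kappa,
\]
where $\varepsilon>0$ and $p=n^{-1/2}(1,\dots,1)^\top$. Choose a unit vector $p'\perp p$ and put $J=p'p^\top-p\,p'^\top$. We identify the plane spanned by $p,p'$ with $\mathbb C$, so that $p=1$ and $J$ acts as $\ii$. We use \emph{twist fields}
\begin{equation}\label{eq:twist}
f(t,z)=\varepsilon p+\Omega\bigl(t,\log(1/\|z\|)\bigr)Jz,\qquad f(t,0)=\varepsilon p,
\end{equation}
which are infinitesimal forms of the logarithmic spiral maps familiar from \cite{Jo}. Here $\Omega(t,s)$ is continuous, $2\kappa$-Lipschitz in $s$, and independent of $s$ for large $|s|$.

Such a field is Lipschitz in $z$. Almost everywhere, the symmetric part of its Jacobian is $-\partial_s\Omega\,\sym(Jz\,z^\top)/\|z\|^2$. Since $Jz\perp z$ and $\|Jz\|\le\|z\|$, this matrix has norm at most $\kappa$. Hence twist fields are admissible.

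\begin{theorem}[Necessity of the logarithm and of the dimension factor]\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[(a)] Let $n\ge2$ and $h>\varepsilon T$. There are two admissible fields that agree for $\|z\|\ge h$ and whose errors $E_1,E_2$ satisfy $E_1=\varepsilon T$ and
\[
E_1/E_2\ge\kappa T\log(h/E_1).
\]
\item[(b)] Let $n\ge3$, and let $\mathcal P$ consist of $0$ and $m\ge1$ other points. There are two admissible fields that agree on $\T\times\mathcal P$ and whose errors satisfy
\[
\frac{E_1}{E_2}\ge\frac{\kappa T\ee^{-\kappa T}}{3\vartheta},\qquad\vartheta=\sqrt{\frac{8\log(2m+1)}{n-1}}.
\]
For $\mathcal P=\{0,\pm hb_1,\dots,\pm hb_n\}$, one may take $\vartheta=2/\sqrt n$. If $m\le n-3$, one may take any $\vartheta>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The choice $\Omega=0$ gives $E_1=\varepsilon T$. For the second field, put
\[
\omega=2\kappa\log\frac h{\varepsilon T},\qquad\Omega(s)=\min\{2\kappa(s+\log h)_+,\ \omega\}.
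\]
The rotation rate is $0$ for $\|z\|\ge h$ and $\omega$ for $\|z\|\le\varepsilon T$. The curve $\varepsilon(\ee^{\ii\omega t}-1)/(\ii\omega)$ stays in the latter region, so it is the solution. Thus $E_2\le2\varepsilon/\omega$.

(b) We first find orthonormal vectors $u,v\perp p$ such that the orthogonal projection $\Pi$ onto their span satisfies
\begin{equation}\label{eq:proj}
\|\Pi(w-w')\|\le\vartheta\|w-w'\|\qquad\text{for }w,w'\in\mathcal P.
\end{equation}
If $m\le n-3$, take $u,v\perp\mathcal P$. For the coordinate points, take $u_j+\ii v_j=\sqrt{2/n}\,\ee^{2\pi\ii j/n}$. Then $\|\Pi b_j\|=\sqrt{2/n}$, and each difference has at most two nonzero coordinates.

In general, choose the pair uniformly at random in $p^\perp$, as in the Johnson--Lindenstrauss argument. A uniform unit vector $u$ in an $(n-1)$-dimensional subspace satisfies $\Pr(|u\cdot d|>\tau\|d\|)\le2\ee^{-(n-1)\tau^2/2}$ for every $d$ \cite[Lemma 2.2]{Ba}. With $\tau=\vartheta/\sqrt2$, a union bound shows that \eqref{eq:proj} fails with probability at most $2m(m+1)/(2m+1)^2<1$.

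Now put
\[
\omega=\kappa/\vartheta,\qquad W_0=\omega(up^\top-pu^\top),\qquad W_1=\omega(vu^\top-uv^\top).
\]
By \eqref{eq:proj}, $W_1$ is $\kappa$-Lipschitz on $\mathcal P$. Kirszbraun's theorem \cite{Ki} states that a Lipschitz map from a subset of $\R^n$ to $\R^n$ extends to $\R^n$ with the same constant. Let $\psi$ be such an extension of $W_1|_{\mathcal P}$. The fields
\[
f_1(z)=\varepsilon p+W_0z+W_1z,\qquad f_2(z)=\varepsilon p+W_0z+\psi(z)
\]
are admissible and agree on $\mathcal P$.

The skew matrix $W_0+W_1$ annihilates $p+v$. The solution for $f_1$ therefore satisfies $(p+v)\cdot x(t)=\varepsilon t$, so $E_1\ge\varepsilon T/\sqrt2$. The solution of $\dot y=\varepsilon p+W_0y$, $y(0)=0$, has norm at most $2\varepsilon/\omega$. Since $\psi(0)=0$, its residual for $f_2$ is at most $2\kappa\varepsilon/\omega$. By \eqref{eq:stab}, $E_2\le2\varepsilon\ee^{\kappa T}/\omega$, and the claim follows.
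\end{proof}

Thus both terms in Remark~\ref{rem:order} are necessary for the queries used in Theorem~\ref{thm:one}. Any other choice of $m$ fixed offsets improves the dimension factor by at most $O(\sqrt{\log(2m+1)})$. With fewer than $n-2$ fixed offsets, the effectivity is unbounded.

\subsection{The iterated logarithm is necessary}

Let $T=\varepsilon=1$, so that $U=\|\overline E_0\|_\infty=\Psi_\kappa(1)$.

\begin{theorem}[Lower bound on the number of rounds]\label{thm:star}
Let $n\ge2$, $\kappa>0$, $m\ge1$ and $K\ge1$. There is a constant $C=C(\kappa,m,K)$ with the following property. For every $k\ge0$ and every procedure making $k$ rounds of at most $m$ queries, there are two admissible $C^\infty$ fields such that
\begin{itemize}
\item[(i)] they coincide near the graphs of $\hat x$ and of all queries made;
\item[(ii)] their errors differ by a factor greater than $K$;
\item[(iii)] both errors satisfy $\log^*(U/E)\le k+C$.
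\end{itemize}
\end{theorem}

\begin{proof}
We build the field while answering the queries, as in the resisting-oracle method \cite{NY}. Each round adds a fast oscillating rotation, of the type used in Nash--Kuiper corrugations. This rotation moves the solution to a scale that the queries rarely visit.

\emph{Step 1: the fields.}
Let $N>20m$ be large, depending only on $\kappa,m,K$. Put $N_{k+1}=N$ and $N_j=\exp(N_{j+1}^3)$ for $j=k,\dots,1$. Then $N_j\ge2N_{j+1}$, and backward induction gives
\begin{equation}\label{eq:tower}
\sum_{l>j}N_l\le\prod_{l>j}N_l\le\log N_j\qquad(1\le j\le k+1).
\end{equation}
Step 2 will choose levels $s_0=0$, $s_j=s_{j-1}+d_j$, and smooth functions $\chi_j:[0,1]\to[0,1]$ with $\chi_1=1$, such that
\begin{equation}\label{eq:choice}
0\le d_j\le\tfrac12\log N_j,\qquad\int_0^1(1-\chi_j)\,dt\le1/N_j.
\end{equation}
The mean of $\ee^{-\ii\alpha\sin\tau}$ over a period is the Bessel function $J_0(\alpha)$. Since $J_0(0)=1$ and $J_0(3)<0$, there is $\alpha_j\in[0,3]$ with $J_0(\alpha_j)=\ee^{-d_j}$. Define
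\[
\theta_j(t)=\alpha_j\sin\Bigl(\frac{\kappa N_j}3\int_0^t\chi_j\Bigr),\qquad\text{so that}\quad|\dot\theta_j|\le\kappa N_j\chi_j.
\]
Let $\zeta_j(s)$ be smooth, equal to $1$ for $|s-s_{j-1}|\le N_j$, supported in $|s-s_{j-1}|<2N_j$, and such that $|\zeta_j'|\le2/N_j$. Let $f_j$ be the field \eqref{eq:twist} with
\[
\Omega_j(t,s)=\sum_{l\le j}\dot\theta_l(t)\zeta_l(s).
\]
Since $d_j+2N_{j+1}\le\frac52\log N_j<N_j$, we have $\zeta_j=1$ near the support of $\zeta_{j+1}$. The derivatives $\zeta_l'$ therefore have disjoint supports, and $|\partial_s\Omega_j|\le2\kappa$. So each $f_j$ is admissible and smooth, and it equals $p$ near $z=0$.

\emph{Step 2: answering round $j\le k$.}
Suppose that $s_{j-1}$ and $\chi_j$ are fixed and that the queries of round $j$ have been announced. Consider as candidates for $d_j$ the multiples of $5N_{j+1}$ in $[0,\frac12N_{j+1}^3]$. There are at least $N_{j+1}^2/10$ of them, and the corresponding shells
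\[
\Sigma_j=\bigl\{z\ne0:\ |\log(1/\|z\|)-s_j|\le2N_{j+1}\bigr\}
\]
are pairwise disjoint. For some candidate, the compact set $I_j$ of times at which a query of this round lies in $\Sigma_j$ therefore has measure at most
\[
10m/N_{j+1}^2<1/(2N_{j+1}).
\]
Fix this candidate and answer the queries with $f_j$.

The compact set $I_1\cup\dots\cup I_j$ has measure less than $1/N_{j+1}$. We can thus choose $\chi_{j+1}$ satisfying \eqref{eq:choice} and vanishing near this set.

For $l>j$, the term $f_l-f_{l-1}$ is supported in $\Sigma_j$ and vanishes at times near $I_j$. Hence it vanishes near the graphs of all queries of round $j$. It follows that $f_{k+1}$ is consistent with every answer, whatever the value of $d_{k+1}$. Our two fields are those with $d_{k+1}=0$ and $d_{k+1}=\frac12\log N$. They satisfy (i).

\emph{Step 3: averaging.}
Fix either field, and put $\Theta=\sum_{j\le k+1}\theta_j$ and $\delta=\ee^{-s_{k+1}}$. We claim that
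\begin{equation}\label{eq:avg}
\Bigl|\int_0^t(\ee^{-\ii\theta_j}-\ee^{-d_j})\Bigr|\le\frac c{N_j},\qquad c=2+\frac{12\pi}\kappa.
\end{equation}
Split the integrand with the weights $1-\chi_j$ and $\chi_j$. The first part contributes at most $2/N_j$. In the second, substitute $\tau=\frac13\kappa N_j\int_0^t\chi_j$. Complete periods cancel, and the remainder is at most $4\pi\cdot3/(\kappa N_j)$. This proves \eqref{eq:avg}.

Next use the telescoping identity
\[
\ee^{-\ii\Theta}-\delta=\sum_{j=1}^{k+1}\ee^{-s_{j-1}}\bigl(\ee^{-\ii\theta_j}-\ee^{-d_j}\bigr)\prod_{l>j}\ee^{-\ii\theta_l}.
\]
By \eqref{eq:tower}, the last product has derivative at most $\kappa\log N_j$ in modulus. By \eqref{eq:tower} and \eqref{eq:choice}, $\ee^{-s_{j-1}}\le\delta\sqrt{N_j\log N_j}$. Integration by parts and \eqref{eq:avg} now give
\begin{equation}\label{eq:mean}
\Bigl|\int_0^t\ee^{-\ii\Theta}-\delta t\Bigr|\le c\,\delta\sum_{j=1}^{k+1}(1+\kappa\log N_j)\sqrt{\frac{\log N_j}{N_j}}\le\frac\delta2.
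\end{equation}
The last inequality holds for large $N$, uniformly in $k$, because $N_j\ge2^{k+1-j}N$.

\emph{Step 4: the errors.}
The curve $z(t)=\ee^{\ii\Theta(t)}\int_0^t\ee^{-\ii\Theta}$ solves $\dot z=1+\ii\dot\Theta z$, $z(0)=0$. By \eqref{eq:mean}, $\delta/2\le\|z\|_\infty\le3\delta/2$. In particular, $s=\log(1/|z(t)|)\ge s_k-N$ whenever $z(t)\ne0$.

For $|s-s_k|\le N$ we have $\Omega_{k+1}(t,s)=\dot\Theta(t)$. Since $\Omega_{k+1}$ is $2\kappa$-Lipschitz in $s$, the residual of $z$ for $f_{k+1}$ is at most
\[
\sup_s2\kappa(s-s_k-N)_+\ee^{-s}\le\kappa\ee^{-s_k-N}\le\kappa\sqrt N\ee^{-N}\delta.
\]
For large $N$, estimate \eqref{eq:stab} gives $\|x-z\|_\infty\le\delta/4$. Hence
\[
\delta/4\le E\le7\delta/4.
\]
The two values of $\delta$ differ by the factor $\sqrt N$, so (ii) holds once $N>49K^2$.

Finally, $1/\delta\le\sqrt{N_1\log N_1}\le N_1$, so $U/E\le4N_1^3$ if $N^2\ge U$. Since $\log(4N_j^3)\le4N_{j+1}^3$, statement (iii) holds with $C=\log^*(4N^3)$.
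\end{proof}

Consider the admissible fields with $\log^*(U/E)\le j$, allow $2n+1$ queries per round, and fix a target effectivity $K>1$. Theorems~\ref{thm:main} and~\ref{thm:star} show that the optimal worst-case number of rounds is $j+O(1)$. By (i), revealing all derivatives of $f$ along the queries does not change this.

\section{Examples}\label{s5}

\subsection{Radial growth with fast rotation}

The nonlinear example of \cite{HAB} is, in complex notation,
\[
f(z)=(1+\alpha|z|^2)z+\ii\omega z,\qquad\alpha=0.4,\quad x_0=0.2,\quad T=1.
\]
On $D=B(0,1)$ one has $\ell=1$ and $\mu=1+3\alpha$ for every $\omega$. The solution is $x=r(t)\ee^{\ii\omega t}$, where $r<0.6$ does not depend on $\omega$. Consider the hard-constrained approximation $\hat x=(r(t)+\varepsilon t)\ee^{\ii\omega t}$ with small $\varepsilon>0$. Then $E=\varepsilon$, and $R$ is $\ee^{\ii\omega t}$ times a function that is independent of $\omega$ and of size $O(\varepsilon)$ in $C^1$.

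The lower bound in \eqref{eq:old} is trivial. With a Lipschitz constant $L\ge\omega$, the integrated-residual bound
\[
E\ge\frac1{1+LT}\max_t\Bigl\|e(0)-\int_0^tR\,ds\Bigr\|
\]
gives only $O(\varepsilon/\omega^2)$, as one sees by integrating by parts. Since $\|\overline E_0\|_\infty=O(\varepsilon)$, Theorem~\ref{thm:main} certifies $E\ge(1-\eta)\varepsilon$ in a number of rounds bounded independently of $\omega$ and $\varepsilon$.

\subsection{Stiff and non-Lipschitz systems}

Let $f(t,x)=-\Lambda x+F(t,x)$, where $\Lambda$ is symmetric positive definite and $F$ has one-sided constants $\pm\kappa$. Then (H) holds with $S=-\Lambda$ and $a=-\lambda_{\min}(\Lambda)$. The constants in Theorems~\ref{thm:one} and~\ref{thm:main} do not involve $\lambda_{\max}(\Lambda)$. If $\kappa<\lambda_{\min}(\Lambda)$, those in Theorem~\ref{thm:one} and Theorem~\ref{thm:main}(a) are also bounded uniformly in $T$.

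The planar field $F(z)=2\kappa\ii z\log(1/|z|)$ is allowed, because it is a locally uniform limit of twist fields with $\varepsilon=0$. It is neither Lipschitz nor differentiable at the origin.

\section{Discussion and Conclusion}\label{s6}

The band \eqref{eq:old} is the best one obtainable from the residual and the one-sided constants, but its effectivity can be infinite. Evaluating the field on nearby curves makes the effectivity arbitrarily close to one under the same growth conditions. No sign is imposed on $\ell$ or $\mu$. Every $C^1$ field satisfies both conditions on a compact convex domain, so the results cover the dissipative, Hamiltonian and Lotka--Volterra models that \cite{HAB} identifies as difficult for lower certification.

\subsection*{Limitations}

The effectivity guarantees use both one-sided constants; under (L) alone we prove only positivity. The pointwise width is measured against the maximal error. The domain must contain a tube around the network trajectory.

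A round counts evaluations along entire curves and exact linear solves, rather than arithmetic operations. An implementation must also bound the defects of these solves, which enter through \eqref{eq:energy}. We have not optimized the constants or run numerical experiments, and we do not claim that the dependence of $j_\eta$ on $\eta$ is optimal. The impossibility results concern deterministic procedures, and Theorem~\ref{thm:sharp}(b) concerns fixed offsets.

\end{document}
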